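# The Exact Generalization Rate of Deep Click-Through Rate Models with Learned Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep click-through rate (CTR) models embed a user's clicked items and pass the vectors to a ReLU network. Zhou et al. (2019) bounded the generalization error of such a model in terms of the radius of each interest domain in the embedding space. Their bound treats the embedding as fixed, and it decays only after exponentially many samples in the length of the history. We allow the embedding to be learned and determine the worst-case error up to a factor depending only on the depth. Consider $N$ samples of $n$ items each, $K$ interest patterns, $H$ items per domain, radius $R$, and $D\ge3$ layers whose spectral norms have product $L$. For $K\le N\le KH^{cn}$, the error has order

$$\min\Big\{1,\ \sqrt n\,LR\,\frac{(1+\ln k)^{D-3}}{k^{3/4}}+\sqrt{\frac KN}\Big\},\qquad\text{where } (enH/k)^k\approx N/K .$$

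The embedding dimension and the widths do not appear. The main tool is a dimension-free inequality for the high-order part of $|f|$ on an arbitrary finite product space.

## 1 Introduction

A CTR model estimates how likely a user is to click a candidate item. In the usual design, an embedding table turns the candidate and the user's past clicks into vectors, and a multi-layer perceptron (MLP) turns these into a probability. The table holds most of the parameters and is trained together with the MLP.

Zhou et al. [1] studied this design under an *interest delay model*, in which a history consists of $p$ periods of $T$ clicks and one hidden interest governs each period. Write $n=Tp+1$. Suppose there are $N_z$ interest domains, each of radius at most $R$ in $\mathbb R^d$, and $N_S$ interest sequences. Their main theorem bounds the generalization error, with probability $1-\delta$, by

$$\inf_{r>0}\Big\{\sqrt n\,\|W\|_2^D\,r+\sqrt{\frac{4N_zN_S(2R\sqrt d/r)^{nd}\ln2+2\ln(1/\delta)}{N}}\Big\},\tag{1}$$

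where $\|W\|_2$ is the mean spectral norm of the layers. This bound motivates their res-embedding, in which an item is a shared centre plus a small residual.

The result has two limits. (i) Its proof partitions the embedding space before the sample is drawn, so it does not cover a trained table. (ii) Its rate is $N^{-1/(nd+2)}$, so additional data hardly help until $N$ is exponential in $nd$.

We remove the first limit and find the true rate below the exponential threshold. Our contributions are as follows.

- We prove a bound that holds **simultaneously for all embedding tables of any dimension and all MLPs of any width**. At fixed depth, scale $\sqrt nLR$ and accuracy, polynomially many samples in $n$, $H$ and $K$ suffice.
- We prove a **matching lower bound**. Both the exponent $3/4$ and the power $D-3$ of the logarithm are exact.
- We prove a smoothness inequality for $f\mapsto|f|$ at the critical exponent, with one constant for all finite product spaces.

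Section 2 reviews earlier work. Section 3 states and discusses the results, and Section 4 concludes. The appendices contain the proofs.

## 2 Related Work

**Embedding learning.** The closest work is [1], whose data model and loss we keep. Li and Lyu [14] treat a learned table as one more linear layer, which brings a sum over all its rows into the bound. Papageorgiou [15] counts the free parameters of the table.

**Generalization from robustness.** Bound (1) comes from the framework of Xu and Mannor [2], later refined in [3, 4]. Metric entropy and optimal transport give the rate $N^{-1/(nd)}$ for Lipschitz functions, with versions for clustered data and local Lipschitz constants [5, 6, 7]. In the worst case these bounds need exponentially many samples.

**Generalization from norms.** Polynomial bounds are known when widths or stronger matrix norms are controlled [8, 9, 10]. A recent result of Shamir [11] is polynomial in the stable ranks of the layers. These quantities are unbounded in our class. Magen and Shamir [12] constrain the Frobenius norm of the first layer only, at a cost exponential in that norm. Vardi, Shamir and Srebro [13] show that spectral norms alone give no bound free of both width and dimension. The last hidden layer of our lower bound uses their mechanism, in which a wide ReLU layer adds up many incoherent signals.

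**Low-degree approximation and smoothness.** Learning through the Hoeffding decomposition of a product measure appears in [16]. The correspondence between $n^k$ samples and degree $k$ is familiar from kernel methods [17]. Ren, Wang and Lee [18] approximate constant-depth networks of bounded operator norm by low-degree polynomials. On Euclidean space, Bourdaud and Meyer [19] and Oswald [20] showed that $f\mapsto|f|$ preserves $L^2$-smoothness below $3/2$, and the critical case is tied to functions of bounded $2$-variation [21]. Proposition 1 is an analogue of that critical case for product measures, where no lines or derivatives are available.

## 3 Theoretical Analysis

### 3.1 Notation

| Expression | Meaning |
|---|---|
| $n=Tp+1$ | number of items in a sample, including the target |
| $N$ | number of training samples |
| $K$ | number of interest patterns, at most $N_zN_S$ |
| $H\ge2$ | bound on the number of items in a domain |
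| $\sigma$ | the ReLU, applied coordinatewise |
| $C,c$ | positive absolute constants; a subscript marks a dependence |

An **embedding table** $E$ maps items to $\mathbb R^d$. Its **envelope radius** is the least $R$ such that the image of each domain lies in some ball of radius $R$. The centres of the balls are unrestricted.

**Definition 1.** A depth-$D$ model maps an item sequence $x=(x_1,\dots,x_n)$ to $f(x)=\operatorname{sigmoid}(g(x))$, where

$$h_0=(E(x_1),\dots,E(x_n)),\qquad h_l=\sigma(W_lh_{l-1}+b_l)\ \ (1\le l<D),\qquad g=W_Dh_{D-1}+b_D .$$

Put $L=\prod_l\|W_l\|_2$, so that $L\le\|W\|_2^D$. The class $\mathcal F_D(B)$ consists of all such models with $\sqrt n\,LR\le B$. The table, its dimension, the widths and the biases are otherwise arbitrary.

For i.i.d. samples $(x^i,y^i)$, the **generalization error** of the class is

$$\Delta=\sup_{f\in\mathcal F_D(B)}\Big|\,\mathbb E|f(x)-y|-\frac1N\sum_{i=1}^N|f(x^i)-y^i|\,\Big| .$$

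### 3.2 User Behavior Modeling

We use the model of [1] with a finite catalogue. Corollary 1 below removes the finiteness when the embedding is fixed.

**Assumption 1.** A hidden pattern, consisting of the interests of the $p$ periods and of the target, is drawn from an arbitrary law with at most $K$ values. Given the pattern, the $n$ items are independent, and each follows the law of its interest domain. Each such law is supported on at most $H$ items. The label $y\in\{0,1\}$ has an arbitrary conditional law.

### 3.3 Analysis of the Generalization Error

Put $q(j)=(enH/j)^j$, which increases for $1\le j\le n$. Let $k$ be the largest integer $j\in[1,n]$ with $q(j)\le N/K$, and let $k=1$ if there is none. Up to constants, $k$ is the highest order of item interaction that the samples of one pattern can resolve. Define

$$\rho_D(k)=k^{-3/4}(1+\ln k)^{D-3}.$$

**Theorem 1.** *Let $D\ge3$ and $N\ge K$. Under Assumption 1, with probability at least $1-\delta$,*

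$$\Delta\le C^DB\,\rho_D(k)+C\sqrt{\frac{K+\ln(1/\delta)}N}.\tag{2}$$

*The same bound without $\ln(1/\delta)$ holds for $\mathbb E\Delta$.*

**Theorem 2.** *There is an absolute $c>0$ with the following property. Let $D\ge3$, $B>0$, $n\ge1/c$ and $K\le N\le KH^{cn}$. Then some distribution satisfying Assumption 1 has*

$$\mathbb E\Delta\ge c_D\min\Big\{1,\ B\rho_D(k)+\sqrt{K/N}\Big\}.$$

The next statement has the hypotheses of (1).

**Corollary 1.** *Let the embedding be fixed, and let each interest domain carry an arbitrary law on a ball of radius $R$ in $\mathbb R^d$. Then (2) holds uniformly over all depth-$D$ MLPs with $\prod_l\|W_l\|_2\le L$, with $B=\sqrt nLR$ and $H=(3n)^d$. In this case*

$$k\asymp\min\Big\{n,\ 1+\frac{\ln(N/K)}{d\ln(3n)}\Big\}.$$

The exponents come from the following inequality. For a function on a product probability space, let $\tau_m(f)$ be its $L^2$ distance from the span of the functions of fewer than $m$ coordinates.

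**Proposition 1.** *For every real function $f$ on a finite product probability space and every integer $J\ge0$,*

$$8^{J/2}\,\tau_{4^J}(|f|)\le C\sum_{j=0}^J8^{j/2}\,\tau_{4^j}(f).$$

The embedded input contains no interactions between items, and a matrix of spectral norm one cannot increase $\tau_m$. The first ReLU layer therefore creates a tail of size at most $m^{-3/4}$, and each further layer costs one factor $\ln m$. The last hidden layer is handled by contraction and costs no logarithm.

### 3.4 Discussion

**Comparison with earlier bounds.** The second term of (1) is at least $1$ unless $r>2R\sqrt d\,N^{-1/(nd)}$. Hence (1) is at least $\min\{1,\sqrt d\,B\}$ whenever $N\le2^{nd}$.

No argument that uses only the Lipschitz constant can beat $\min\{1,B\}$ at subexponential sample sizes. Indeed, take two equally likely items and $N\le e^{n/16}$. With high probability a fresh sequence differs from every training sequence in at least $n/4$ positions. The distance to the training set then gives an error of order $\min\{1,B\}$.

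In Corollary 1, by contrast, the coefficient of $B$ is arbitrarily small once $n$ is large and $N/K$ is a sufficiently high fixed power of $n^d$.

**Sample size.** Take $B=1$, a small $\varepsilon$, and $n\ge\varepsilon^{-3}$. Since $\ln q(k)\asymp k\ln(nH)$ for $k\le\sqrt n$, the sample size that is necessary and sufficient for worst-case expected error $\varepsilon$ is

$$N=K\,(nH)^{\Theta_D\left(\varepsilon^{-4/3}\ln^{4(D-3)/3}(1/\varepsilon)\right)} .$$

For $K=1$ and $H=2$, the construction in Appendix D uses a fixed one-dimensional table. So for every fixed $d$, the first term in Corollary 1 also has the optimal order when $K=1$ and $N\le e^{\sqrt n}$.

**Res-embedding.** In the prototype of [1], the envelope radius is at most the largest residual norm. Theorem 1 justifies that prototype when both the centres and the residuals are trained, and it requires no penalty on the centres. The value of $B$ may be read off after training: apply (2) to every $B=2^j$, $j\in\mathbb Z$, with failure probability $\delta/(4(1+|j|)^2)$.

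**Scope.** The constants $C^D$ and $c_D$ do not match, and the results describe orders of growth rather than numerical certificates. For a fixed embedding, covering bounds become smaller than Corollary 1 once $\ln(N/K)$ exceeds a constant multiple of $nd\ln n$.

## 4 Conclusion

We have determined the worst-case generalization error of fixed-depth CTR models with learned embeddings under the interest delay model, for all sample sizes from $K$ to $KH^{cn}$. The error is linear in the envelope radius, with coefficient $\sqrt n\,L\,\rho_D(k)$. The proof uses the conditional independence of the clicks. We do not know whether the same rate holds without it.

## Appendix A. Preparation

**Hoeffding decomposition.** Let $\mu=\bigotimes_{i\le n}\mu_i$ have full support on a finite set $\mathcal X=\prod_i\mathcal X_i$. Norms and inner products of functions are those of $L^2(\mu)$, with the Euclidean norm $|\cdot|$ on vector values.

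Every function has an orthogonal decomposition $f=\sum_{S\subseteq[n]}f_S$, where $f_S$ depends only on the coordinates in $S$ and has mean zero in each of them. Set

$$\Pi_mf=\sum_{|S|<m}f_S,\qquad \tau_m(f)=\|f-\Pi_mf\|,\qquad Af=\sum_S|S|f_S .$$

Thus $\tau_1$ is the standard deviation. If all $|\mathcal X_i|\le H$ and $m\le n$, the range of $\Pi_m$ on scalar functions has dimension at most $\sum_{j<m}\binom njH^j\le q(m)$.

**Resampling.** Let $\nu$ give mass $\mu_i(u)$ to each pair $(i,u)$ with $u\in\mathcal X_i$. Given $x$ and $(i,u)$, let $x'$ be $x$ with its $i$-th coordinate replaced by $u$. Write

$$f'=f(x'),\qquad \nabla f=f'-f,\qquad [\![F]\!]=\mathbb E_x\int F(x,x')\,d\nu .$$

The functional $[\![\cdot]\!]$ is invariant under exchanging $x$ and $x'$, and

$$\int\nabla f\,d\nu=-Af,\qquad [\![\nabla f\,\nabla g]\!]=2\langle Af,g\rangle .\tag{3}$$

Let $\xi_x\in L^2(\nu)$ be $\nabla f$ at the point $x$. Then

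$$[\![\,\|\xi_{x'}-\xi_x\|_\nu^2\,]\!]=\sum_S\big(4|S|(|S|-1)+2|S|\big)\|f_S\|^2\le4\|Af\|^2 .\tag{4}$$

To see this, suppose $x'$ resamples coordinate $i$, and evaluate $\xi_{x'}-\xi_x$ at a resampling of coordinate $j$. For $j\ne i$ we get a mixed second difference, with mean square $4\sum_{S\ni i,j}\|f_S\|^2$. For $j=i$ we get $f-f'$, with mean square $2\sum_{S\ni i}\|f_S\|^2$.

**Rademacher sums.** Let $\epsilon_i,\epsilon_{ij}$ be independent uniform signs. Besides symmetrization and McDiarmid's inequality, we use two contraction inequalities.

- If each $\phi_i$ is $1$-Lipschitz with $\phi_i(0)=0$, then $\mathbb E\sup_u|\sum_i\epsilon_i\phi_i(u_i)|\le2\,\mathbb E\sup_u|\sum_i\epsilon_iu_i|$ [22, Theorem 4.12].
- If real functions $\psi_i$ and vector functions $\phi_i$ satisfy $|\psi_i(s)-\psi_i(\tilde s)|\le|\phi_i(s)-\phi_i(\tilde s)|$, then $\mathbb E\sup_s\sum_i\epsilon_i\psi_i(s)\le\sqrt2\,\mathbb E\sup_s\sum_{i,j}\epsilon_{ij}\phi_i(s)_j$ [23].

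## Appendix B. Proof of Proposition 1

We measure how strongly $f$ crosses zero at scale $t$. The quantity used is a smoothed version of the remainder in Kato's inequality, or of local time in Tanaka's formula. Inequality (4) plays the role of a Bakry–Émery curvature condition. The smoothing window varies from point to point, which lets one argument handle both many small jumps and rare large ones.

For $w>0$ put $G_w(a)=w|a|+w^2e^{-|a|/w}$, so that $G_w''(a)=e^{-|a|/w}$. Its Taylor remainder is

$$b_w(a,a')=G_w(a')-G_w(a)-G_w'(a)(a'-a)=\int_I|a'-s|\,e^{-|s|/w}\,ds,$$

where $I$ is the interval between $a$ and $a'$. It is nondecreasing in $w$.

Let $\Phi(s)=|s|-1+e^{-|s|}$, so that $b_w(0,\xi)=w^2\Phi(\xi/w)$. The function $\Phi$ is even and convex, $\Phi(s)/s^2$ is nonincreasing for $s>0$, and $\Phi(1)=1/e$. Hence

$$e^{-1}\min(s^2,|s|)\le\Phi(s)\le s^2/2,\qquad\Phi(2s)\le4\Phi(s).$$

With $\xi=a'-a$, we have

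$$e^{-|a|/w}\,w^2\Phi(\xi/w)\le b_w(a,a')\le2e\,w^2\Phi(\xi/w),\tag{5}$$

$$\int_Ie^{-|s|/(2w)}\,ds\le C\,b_w(a,a')^{1/2}.\tag{6}$$

The left side of (5) follows from $|s|\le|a|+|s-a|$, and the right side from $b_w\le\min(\xi^2/2,\,2w|\xi|)$. For (6), let $s_0$ be the point of $I$ nearest to $0$, and let $\ell=\min(|\xi|,w)$. The integral is at most $4\ell e^{-|s_0|/(2w)}$. A subinterval of $I$ of length $\ell$ containing $s_0$ contributes at least $\ell^2e^{-|s_0|/w}/(2e)$ to $b_w$.

For $t>0$ and nonzero $\xi\in L^2(\nu)$, let $w_t(\xi)$ be the solution $w$ of

$$t\int\Phi(\xi/w)\,d\nu=1,$$

and put $w_t(0)=0$. This is a Luxemburg norm. The bounds on $\Phi$ give

$$w_t(\xi)\le\sqrt t\,\|\xi\|_\nu,\qquad w_{t/4}(\xi)\le w_t(\xi)/2.\tag{7}$$

With $w=w_t(\xi)$, define

$$\kappa_t(a,\xi)=\Big(t\int b_w(a,a+\xi)\,d\nu\Big)^{1/2},\qquad M_t(f)=\big(\mathbb E_x\,\kappa_t(f(x),\xi_x)^2\big)^{1/2},$$

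where $\kappa_t(a,0)=0$. By (5),

$$w\,e^{-|a|/(2w)}\le\kappa_t(a,\xi)\le\sqrt{2e}\;w.\tag{8}$$

**Lemma 1.** *For all real functions $f,g$ and all $t>0$:*

*(a)* $M_t(f+g)\le M_t(f)+C\big(\|g\|+\sqrt{t\langle Ag,g\rangle}\big)$;

*(b)* $M_{t/4}(f)\le8^{-1/2}\big(M_t(f)+Ct\|Af\|\big)$;

*(c)* $\tau_{1/t}(|f|)\le C\big(M_t(f)+t\|Af\|\big)$.

The coefficient of $M_t(f)$ in (b) is exactly $8^{-1/2}$. A larger constant would accumulate over the scales and change the exponent.

**Proof.** *(a)* The function $Q(a,\xi,w)=t\int b_w(a,a+\xi)\,d\nu$ is $C^1$ for $w>0$. We bound its partial derivatives at $w=w_t(\xi)$, where $Q=\kappa^2$.

- Since $b_w(a,a+\xi)=\int_0^\xi(\xi-s)e^{-|a+s|/w}ds$, we have $|\partial_aQ|\le Q/w\le C\kappa$ by (8).
- We have $|\partial_\xi b_w|=\int_Ie^{-|s|/w}ds\le Cb_w^{1/2}$ by (6). So the derivative of $Q$ in a direction $\dot\xi$ is at most $C\kappa\sqrt t\,\|\dot\xi\|_\nu$ in absolute value.
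- The inequality $ye^{-y}\le2e^{-y/2}e^{-y/4}$ and Cauchy–Schwarz give $0\le\partial_wQ\le(2/w)\,\kappa\,Q(a,\xi,2w)^{1/2}$. By (5), $Q(a,\xi,2w)\le8ew^2$. Hence $\partial_wQ\le C\kappa$.

By (7), the norm $w_t$ is $\sqrt t$-Lipschitz. Dividing by $2\kappa$ shows that along any line segment, almost everywhere on $\{\xi\ne0\}$,

$$|\dot\kappa|\le C\big(|\dot a|+\sqrt t\,\|\dot\xi\|_\nu\big).$$

By (8), $\kappa_t$ is continuous at $\xi=0$, so the corresponding Lipschitz bound holds everywhere. Taking $L^2(\mu)$ norms and using (3) proves (a).

Both sides of (b) and (c) are now continuous in $f$. We may therefore assume that $|\mathcal X|>1$ and that $f$ is injective. Then $w(x)=w_t(\xi_x)$ is positive, and (4) and (7) give

$$[\![(\nabla w)^2]\!]\le4t\|Af\|^2.\tag{9}$$

Write $M=M_t(f)$ and $\kappa=\kappa_t(f(x),\xi_x)$. For a function $\chi(a,w)$, put

$$\Box\chi=\chi(f',w')-\chi(f,w')-\chi(f',w)+\chi(f,w).$$

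*(b)* Take

$$\chi(a,w)=2G_{w/2}(a)-G_w(a)=w^2\big(\tfrac12e^{-2y}-e^{-y}\big),\qquad y=|a|/w .$$

Then $\partial_a\chi=\operatorname{sign}(a)\,w\,(e^{-y}-e^{-2y})$. It follows that $|\partial_a\chi(f,w)|\le\kappa$ by (8), and that

$$|\partial_w\partial_a\chi|\le(1+y)e^{-y}\le2e^{-y/2}.$$

Exchanging $x$ and $x'$ shows that $[\![\chi(f',w)-\chi(f,w)]\!]=-\frac12[\![\Box\chi]\!]$. Together with (3), this gives

$$[\![\,2b_{w/2}(f,f')-b_w(f,f')\,]\!]=-\tfrac12[\![\Box\chi]\!]+\langle\partial_a\chi(f,w),Af\rangle .$$

The last term is at most $M\|Af\|$. For the other, integrate the mixed derivative and apply (6) from the endpoint that has the larger window:

$$|\Box\chi|\le2|\nabla w|\int_Ie^{-|s|/(2\max(w,w'))}ds\le C|\nabla w|\,\big(b_w(f,f')+b_{w'}(f',f)\big)^{1/2}.$$

Both $[\![b_w(f,f')]\!]$ and $[\![b_{w'}(f',f)]\!]$ equal $M^2/t$. So Cauchy–Schwarz and (9) give $[\![\,|\Box\chi|\,]\!]\le CM\|Af\|$. By (7) and the monotonicity of $b_w$,

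$$M_{t/4}(f)^2\le\frac t4[\![b_{w/2}(f,f')]\!]\le\frac18\big(M^2+CMt\|Af\|\big).$$

This proves (b).

*(c)* Let $\Psi(a,w)=G_w(a)/w$ and $\psi(x)=\Psi(f(x),w(x))$. By (8), $\|\psi-|f|\|\le M$.

We have $0\le\partial_w\Psi\le1$ and $\partial_a\Psi=\operatorname{sign}(a)(1-e^{-|a|/w})$. The quantity $1-e^{-|a|/w}$ lies in $[0,1]$ and decreases in $w$, while its product with $w$ increases. Therefore

$$|\partial_a\Psi(a,w)-\partial_a\Psi(a,w')|\le\frac{|w-w'|}{\max(w,w')} .$$

These bounds give

$$|\Box\Psi|\le|\nabla w|\min(1,|\nabla f|/w).\tag{10}$$

Split $\nabla\psi=\alpha+\beta$, where

$$\alpha=\tfrac12\big(\Psi(f',w)-\Psi(f,w)+\Psi(f',w')-\Psi(f,w')\big).$$

Then $|\beta|\le|\nabla w|$, and $\alpha$ changes sign when $x$ and $x'$ are exchanged. Since $\alpha=\Psi(f',w)-\Psi(f,w)+\frac12\Box\Psi$, the function $\bar\alpha(x)=\int\alpha\,d\nu$ satisfies

$$t\bar\alpha=-t\,\partial_a\Psi(f,w)\,Af+\frac{\kappa^2}w+\frac t2\int\Box\Psi\,d\nu .$$

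The middle term is at most $C\kappa$ by (8). The definition of $w$ gives $t\int\min(1,|\nabla f|/w)^2d\nu\le e$. By (10), the last term is then at most $C\big(t\int(\nabla w)^2d\nu\big)^{1/2}$ in absolute value. Using (9),

$$t\|\bar\alpha\|\le C(M+t\|Af\|).$$

Put $\tau=\tau_{1/t}(\psi)$ and $u=\sum_{|S|\ge1/t}\psi_S/|S|$. Then $\|u\|\le t\tau$ and $[\![(\nabla u)^2]\!]\le2t\tau^2$. By (3), the antisymmetry of $\alpha$, and (9),

$$\tau^2=\langle A\psi,u\rangle=-\langle\bar\alpha,u\rangle+\tfrac12[\![\beta\,\nabla u]\!]\le C\tau\,(M+t\|Af\|).$$

Since $\tau_{1/t}(|f|)\le\tau+M$, this proves (c). ∎

**Proof of Proposition 1.** Put $t_j=4^{-j}$, $f_j=\Pi_{4^j}f$ and $a_j=8^{j/2}\tau_{4^j}(f)$. The increment $f_{j+1}-f_j$ has degree below $4^{j+1}$ and norm at most $8^{-j/2}a_j$. Hence

$$8^{j/2}\,t_j\|Af_{j+1}\|\le4\sum_{i\le j}2^{-(j-i)/2}a_i .\tag{11}$$

Let $m_j=8^{j/2}M_{t_j}(f_j)$. Since $f_0$ is constant, $m_0=0$. Apply Lemma 1(b) to $f_{j+1}$, and then Lemma 1(a) with $g=f_{j+1}-f_j$. This gives

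$$m_{j+1}\le m_j+C\sum_{i\le j}2^{-(j-i)/2}a_i .$$

Summing over $j$ yields $m_J\le C\sum_{i<J}a_i$. Finally, by Lemma 1(c),

$$\tau_{4^J}(|f|)\le\|f-f_J\|+C\big(M_{t_J}(f_J)+t_J\|Af_J\|\big).$$

Multiply by $8^{J/2}$ and use $\|Af_J\|\le\|Af_{J+1}\|$ together with (11). ∎

## Appendix C. Generalization Bounds for Learned Embeddings

By positive homogeneity, we may move the norms of the layers into the table and rescale the biases. We thus assume $\|W_l\|_2\le1$ and $\sqrt nR\le B$.

Fix a pattern, and let $\mu$ be its product law on $\mathcal X$. Write $v_l=W_lh_{l-1}+b_l$. On $\mathcal X$, the function $h_0$ has standard deviation at most $B$, and its range has diameter at most $2B$. The same holds for every $v_l$ and $h_l$, because they are $1$-Lipschitz images of $h_0$.

**Lemma 2.** *For $1\le l<D$ and $J\ge0$,* $\ \tau_{4^J}(h_l)\le C^lB\,8^{-J/2}(J+1)^{l-1}$.

**Proof.** Apply Proposition 1 to each neuron, using $\sigma(v)=(v+|v|)/2$. Combine the neurons by Minkowski's inequality. Since $\tau_m(v_l)\le\tau_m(h_{l-1})$ for $m\ge1$, we get

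$$8^{J/2}\tau_{4^J}(h_l)\le C\sum_{j\le J}8^{j/2}\tau_{4^j}(h_{l-1}).$$

Each coordinate of $h_0$ depends on a single item, so $\tau_{4^j}(h_0)=0$ for $j\ge1$. This proves the case $l=1$, and induction gives the rest. ∎

Lemma 2 concerns the population norm, but the model may depend on the sample. We pass to the sample one neuron at a time, which keeps the widths and the table out of the bound.

**Lemma 3.** *Let $X_1,\dots,X_M$ be i.i.d. from $\mu$, and let $m=4^J$ with $4\le m\le n$. Then*

$$\mathbb E\sup_{f\in\mathcal F_D(B)}\sum_{i\le M}\epsilon_if(X_i)\le\sqrt M+C^DB\Big(M\rho_D(m)+\sqrt{m\,q(m)}\;M^{3/4}\Big).$$

*For every $n$, the left side is also at most $\sqrt M+5BM$.*

**Proof.** *Step 1: a fixed class of scalar functions.* Let $\Pi=\Pi_m$. Let $V$ be its range on scalar functions, and let the vector $\varphi$ list an orthonormal basis of $V$. Put $\Lambda=\sqrt{m\,q(m)}$ and $\mathcal X_0=\{x:|\varphi(x)|\le\Lambda\}$. Since $\mathbb E|\varphi|^2\le q(m)$, we have $\mu(\mathcal X\setminus\mathcal X_0)\le1/m$. Define

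$$\mathcal U=\Big\{\mathbf 1_{\mathcal X_0}\big(\sigma(a+u_1)-\sigma(a)-u_2\big):\ a\in\mathbb R,\ u_1,u_2\in V,\ \|u_1\|,\|u_2\|\le1\Big\}.$$

On $\mathcal X_0$ we have $|u_1|,|u_2|\le\Lambda$. So the members of $\mathcal U$ are bounded by $2\Lambda$, and restricting to $|a|\le\Lambda$ does not change $\mathcal U$. Contraction and Cauchy–Schwarz give

$$\mathbb E\sup_{u\in\mathcal U}\Big|\sum_i\epsilon_iu(X_i)\Big|\le6\Lambda\sqrt M.\tag{12}$$

Put $\eta=\sup_{u\in\mathcal U}\big|\frac1M\sum_iu(X_i)^2-\|u\|^2\big|$. Symmetrization, a second contraction and (12) give $\mathbb E\eta\le C\Lambda^2/\sqrt M$.

*Step 2: the first $D-2$ layers.* Write $\|h\|_*^2=\frac1M\sum_i\mathbf 1_{\mathcal X_0}(X_i)\,|h(X_i)|^2$. Let $v$ be one coordinate of $v_l$, with mean $a$. Then

$$\sigma(\Pi v)-\Pi\sigma(v)=\sigma(a+u_1)-\sigma(a)-u_2,$$

where $u_1=\Pi v-a$ and $u_2=\Pi(\sigma(v)-\sigma(a))$ both have norm at most $\tau_1(v)$. After multiplication by $\mathbf 1_{\mathcal X_0}$, this function lies in $\tau_1(v)\,\mathcal U$. Therefore

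$$\|\sigma(\Pi v)-\Pi\sigma(v)\|_*^2\le\|\sigma(\Pi v)-\Pi\sigma(v)\|^2+\eta\,\tau_1(v)^2 .$$

Sum over the neurons of layer $l$ and take square roots:

$$\|\sigma(\Pi v_l)-\Pi h_l\|_*\le\tau_m(h_{l-1})+\tau_m(h_l)+B\sqrt\eta .$$

We also have $|h_l-\sigma(\Pi v_l)|\le|h_{l-1}-\Pi h_{l-1}|$ pointwise, and $h_0=\Pi h_0$. Induction on $l$ and Lemma 2 now give, for all models at once,

$$\|h_{D-2}-\Pi h_{D-2}\|_*\le2\sum_{l=1}^{D-2}\tau_m(h_l)+DB\sqrt\eta\le C^DB\rho_D(m)+DB\sqrt\eta.\tag{13}$$

*Step 3: the last two layers.* Write $g=g_0+g_1$, where $g_0=W_D\,\sigma(\mathbb Ev_{D-1})+b_D$ is constant. Then $|g_1|\le2B$. Up to an error of at most $|h_{D-2}-\Pi h_{D-2}|$, the function $g_1$ equals

$$W_D\big(\sigma(\Pi v_{D-1})-\sigma(\mathbb Ev_{D-1})\big).$$

On $\mathcal X_0$, this is a linear combination of members of $\mathcal U$. Its coefficients have absolute sum at most $\sum_j|W_{D,j}|\,\tau_1(v_{D-1,j})\le B$. Use $|g_1|\le2B$ outside $\mathcal X_0$, and (12) and (13) on $\mathcal X_0$:

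$$\mathbb E\sup\sum_i\epsilon_ig_1(X_i)\le\frac{2BM}m+6B\Lambda\sqrt M+C^DBM\rho_D(m)+CDB\Lambda M^{3/4}.\tag{14}$$

*Step 4: the sigmoid.* Let

$$\lambda(a)=\int_0^a\sup_{|u|\le2B}\operatorname{sigmoid}'(r+u)\,dr,$$

so that $|\lambda|\le(B+1)/2$. Any two models satisfy

$$|f-\tilde f|\le|\lambda(g_0)-\lambda(\tilde g_0)|+|g_1-\tilde g_1| .$$

Vector contraction gives

$$\mathbb E\sup\sum_i\epsilon_if(X_i)\le(B+1)\sqrt M+2\,\mathbb E\sup\sum_i\epsilon_ig_1(X_i).$$

The first claim follows from (14), and the second from $|g_1|\le2B$. ∎

**Proof of Theorem 1.** We have $|f-y|-\frac12=(1-2y)(f-\frac12)$, and the class of functions $f-\frac12$ is closed under negation. Symmetrization therefore gives

$$\mathbb E\Delta\le\frac2N\,\mathbb E\sup_f\sum_i\epsilon_if(x^i).$$

Condition on the patterns, and bound the supremum by the sum of the suprema over the separate patterns. The pattern counts $M_z$ satisfy $\sum_z\sqrt{M_z}\le\sqrt{KN}$ and $\sum_zM_z^{3/4}\le K^{1/4}N^{3/4}$.

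If $k<64$, then $\rho_D(k)\ge64^{-3/4}$, and the second claim of Lemma 3 suffices.

If $k\ge64$, choose a power $m$ of $4$ with $k/64<m\le k/16$. The first claim gives

$$\mathbb E\Delta\le2\sqrt{K/N}+2C^DB\Big(\rho_D(m)+\sqrt{m\,q(m)}\,(K/N)^{1/4}\Big).$$

Here $\rho_D(m)\le C\rho_D(k)$. Put $\theta=k/m\ge16$. Since $enH/k\ge e$,

$$\frac{\ln q(m)}{\ln q(k)}\le\frac{1+\ln\theta}{\theta}\le\frac14 .$$

As $N/K\ge q(k)\ge e^k$, we obtain

$$\sqrt{m\,q(m)}\,(K/N)^{1/4}\le\sqrt k\,e^{-k/8}\le C\rho_D(k).$$

This bounds $\mathbb E\Delta$. Changing one sample changes $\Delta$ by at most $1/N$, so McDiarmid's inequality gives (2). ∎

**Proof of Corollary 1.** The ball of each domain contains an $(R/n)$-net with at most $(3n)^d$ points. Round each item to the net of the domain from which it was drawn. The rounded data satisfy Assumption 1 with $H=(3n)^d$ and have envelope radius at most $R$. Rounding changes every logit by at most $B/n\le B\rho_D(k)$. Now apply Theorem 1. The formula for $k$ follows from $\ln q(j)\asymp jd\ln(3n)$. ∎

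## Appendix D. Proof of Theorem 2

Take $K$ disjoint domains of $H$ items each. A pattern chooses one domain uniformly, and all $n$ items are uniform in that domain. We give one label law for each of the two terms in Theorem 2. The larger of the two bounds proves the theorem.

**The term $\sqrt{K/N}$.** Let the labels be independent fair coins, so that every model has population loss $1/2$. Tables with $R=0$ realize every function from patterns to $(0,1)$. Hence $\Delta\ge\frac1{2N}\sum_z|Y_z|$, where $Y_z$ is the sum of $1-2y^i$ over the samples with pattern $z$.

We have $\mathbb EY_z^2=N/K$ and $\mathbb EY_z^4\le4(N/K)^2$. Hölder's inequality gives $\mathbb E|Y_z|\ge\frac12\sqrt{N/K}$, so $\mathbb E\Delta\ge\frac14\sqrt{K/N}$.

For the other term, we first show that each layer can gain a logarithm.

**Lemma 4.** *There are real continuous $2\pi$-periodic functions $F_1,F_2,\dots$ and bounded real Fourier multipliers $\mathcal T_s$ such that $F_1'$ has bounded variation over a period, $F_{s+1}=\sigma(\mathcal T_sF_s)$, and*

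$$|\widehat F_s(\omega)|\ge c_s\,\omega^{-2}(1+\ln\omega)^{s-1}\qquad(\omega=1,2,\dots).$$

**Proof.** Let $F_1(\theta)=\sum_{\omega\ge1}\omega^{-2}\cos\omega\theta$, a periodic parabola. Given $F_s$, put $\phi(r)=r^{-1}\ln^{s-1}(e\pi/r)$, which is positive and strictly decreasing on $(0,\pi)$. Let $U$ be the odd periodic function with

$$U(\theta)=\frac1\pi\int_0^\pi\min(\theta,r)\,\big(\pi-\max(\theta,r)\big)\,\phi(r)\,dr\qquad(0\le\theta\le\pi).$$

The kernel is the Dirichlet Green function of $-d^2/d\theta^2$. Consequently

$$\omega^2\int_0^\pi U\sin\omega\theta\,d\theta=\int_0^\pi\phi(r)\sin\omega r\,dr,\tag{15}$$

$$-\omega^2\int_0^\pi U\cos\omega\theta\,d\theta=\int_0^\pi\phi(r)\Big(1-\cos\omega r-\big(1-(-1)^\omega\big)\frac r\pi\Big)dr.\tag{16}$$

The right side of (15) is an alternating sum with strictly decreasing terms. It is therefore positive and at most

$$\omega\int_0^{\pi/\omega}r\phi(r)\,dr\le C_s(1+\ln\omega)^{s-1}.$$

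So the multiplier $\mathcal T_s$ with symbol $\widehat U/\widehat F_s$, taken to be $0$ at frequency $0$, is bounded and maps $F_s$ to $U$.

On $[-\pi,\pi]$ we have $F_{s+1}=\sigma(U)=U\mathbf 1_{[0,\pi]}$. By the second mean value theorem, the right side of (16) is at least

$$\int_{\pi/\omega}^\pi\phi(r)\,dr-\frac{2\phi(\pi/\omega)}\omega-C_s\ \ge\ \frac{(1+\ln\omega)^s}s-C_s'(1+\ln\omega)^{s-1}.$$

This proves the claim for $F_{s+1}$ at all large $\omega$. The finitely many remaining coefficients are nonzero by (15). ∎

**The term $B\rho_D(k)$.** Let all labels be $0$. Place the $KH$ items at the vertices of a regular simplex with centre $0$ and edge length $n^{-1/2}$, and identify $x$ with $h_0(x)$. Then $\sqrt nR\le1$ and $|x|\le1$. Moreover, $n|x-\tilde x|^2$ is the number of positions in which the two sequences differ.

The hypotheses give $k\le cn$, since $q(k)\ge H^k$. Set

$$\Omega=\lceil40\sqrt k\,\rceil,\qquad\gamma=\Omega^{-3/2}(1+\ln\Omega)^{D-3}\ge c_D\,\rho_D(k).$$

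At first we let each hidden layer be the $L^2$ space of a finite measure, with bounded operators as weights and pointwise ReLU. Step 4 returns to finite widths.

*Step 1: features.* Let $\zeta$ be a standard Gaussian vector, let $\theta$ be uniform on the circle, and let $[u]$ denote $u$ clipped to $[-20,20]$. For each $\theta$,

$$F_1([u]+\theta)=F_1(\theta-20)+\int\sigma(u-r)\,d\lambda_\theta(r),$$

where the second derivative $\lambda_\theta$ is a signed measure on $[-20,20]$ of total variation at most $C$.

Take first-layer neurons $\sigma(\langle\zeta,x\rangle-r)$ indexed by $(\zeta,\theta,r)$, with the measure $|\lambda_\theta|$ in the variable $r$. The first weight operator has norm at most $C$. So does integration against $\lambda_\theta$. Thus $F_1([\langle\zeta,x\rangle]+\theta)\in L^2(\zeta,\theta)$ is a bounded affine image of the first layer.

Now apply $\mathcal T_1,\sigma,\mathcal T_2,\sigma,\dots$ in the variable $\theta$. These maps commute with translations. After $D-2$ hidden layers we have $F_{D-2}([\langle\zeta,x\rangle]+\theta)$, whose $\omega$-th Fourier coefficient is $\widehat F_{D-2}(\omega)\,e^{i\omega[\langle\zeta,x\rangle]}$. By Lemma 4, a linear map of norm at most $C_D$ sends it to $\gamma\tilde\psi(x)$, where

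$$\tilde\psi(x)=\Omega^{-1/2}\big(e^{i\omega[\langle\zeta,x\rangle]}\big)_{\Omega\le\omega<2\Omega}\in L^2(\zeta;\mathbb C^\Omega).$$

Let $\psi(x)$ be the same vector without clipping. It consists of random Fourier features [24]. Both are unit vectors, and

$$\|\psi(x)-\tilde\psi(x)\|\le2\,\mathbb P(|\langle\zeta,x\rangle|>20)^{1/2}\le0.1 .$$

*Step 2: every subspace of dimension $N$ misses most of $\psi$.* The kernel $\langle\psi(x),\psi(\tilde x)\rangle$ is the average over $\Omega\le\omega<2\Omega$ of

$$e^{-\omega^2|x-\tilde x|^2/2}=\prod_{i=1}^n\Big(e^{-\beta}+(1-e^{-\beta})\mathbf 1[x_i=\tilde x_i]\Big),\qquad\beta=\frac{\omega^2}{2n}.$$

Here $800k/n\le\beta\le12800k/n\le1$ if $c$ is small. Put $\lambda_1=(1-e^{-\beta})/H$ and $\pi_1=(H-1)\lambda_1\ge\beta/4$.

For each $\omega$, the kernel defines a positive operator of trace $1$ under the law of $x$. The kernel is constant between different patterns. Hence a Hoeffding component of order $j\ge1$ supported on one pattern is an eigenfunction, with eigenvalue $\lambda_1^j(1-\pi_1)^{n-j}/K$. The eigenvalues of order $j$ add up to $\mathbb P(\operatorname{Bin}(n,\pi_1)=j)$.

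Consider the span of the components of order at least $3k$, which does not depend on $\omega$.

- On this span, the operator has norm at most $\lambda_1^{3k}/K$.
- On its orthogonal complement, the trace is $\mathbb P(\operatorname{Bin}(n,\pi_1)<3k)$. Since $n\pi_1\ge200k$, Chebyshev's inequality bounds this by $1/50$.

The averaged kernel operator has the same nonzero eigenvalues as $\mathbb E\,\psi(x)\psi(x)^*$. By the definition of $k$, we have $N/K<q(k+1)\le(enH/k)^{2k}$. So every orthogonal projection $P$ of complex rank at most $N$ satisfies

$$\mathbb E\|P\psi(x)\|^2\le\frac1{50}+\Big(\frac{enH}k\Big)^{2k}\Big(\frac{12800\,k}{nH}\Big)^{3k}\le\frac1{25},\tag{17}$$

provided $c$ is small enough.

*Step 3: a model that recognizes the sample.* Given any sample, let $P$ project onto the span of $\psi(x^1),\dots,\psi(x^N)$. The function $\|P\tilde\psi(x)\|$ is at most $1$ everywhere and at least $0.9$ on the sample. By (17) and Markov's inequality, it is at most $0.4$ with probability at least $1/2$ on a fresh point.

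One more hidden layer computes this norm. Regard the range of $P$ as a real Euclidean space with a standard Gaussian vector $\zeta'$. The map $v\mapsto\langle\zeta',v\rangle$ is an isometry into $L^2(\zeta')$, and $\|v\|=\sqrt{2\pi}\,\mathbb E\,\sigma(\langle\zeta',v\rangle)$.

We have now used $D-1$ hidden layers, and the product of the norms is at most $C_D$. Rescaling the output gives a network with $L\le B$ and logit

$$g(x)=\Gamma\big(\|P\tilde\psi(x)\|-\tfrac12\big),\qquad\Gamma=B\gamma/C_D .$$

The function $S=\operatorname{sigmoid}-\frac12$ is odd and increasing, and it is concave on $[0,\infty)$. The sample mean of $S(g)$ is at least $S(0.4\Gamma)\ge0.8\,S(\Gamma/2)$. Its population mean is at most $0.5\,S(\Gamma/2)$. The two losses therefore differ by at least

$$0.3\,S(\Gamma/2)\ge c_D\min\{1,B\rho_D(k)\}.$$

*Step 4: finite widths.* In each hidden layer, compose the affine map with the conditional expectation onto a finite partition of the index space. This does not increase any operator norm. Along increasing partitions that generate the $\sigma$-algebras, the outputs converge at each of the finitely many inputs.

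Represent a step function by its values multiplied by the square roots of the cell masses. These coordinates are Euclidean, and by homogeneity the pointwise ReLU becomes the coordinatewise ReLU. The approximating models thus belong to $\mathcal F_D(B)$. Hence $\Delta\ge c_D\min\{1,B\rho_D(k)\}$ for every sample, which completes the proof. ∎
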